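# Smoothed hardness of unconstrained abs-linear minimization under the LWE assumption

Claude

*Autonomous unpublished manuscript*

In this paper we ask whether random noise in the data makes it easier to compute a local minimizer of a piecewise linear function in abs-linear form. The form is normalized and written in terms of the ReLU function. Gaussian noise of size $N^{-\varepsilon}$ is added to all constants, all costs and all nonzero weights, where $N$ is the number of variables and $\varepsilon>0$ is fixed. With high probability, local optimality can then be verified in polynomial time. Assuming the hardness of Learning with Errors (LWE), we prove that computing an exact local minimizer nevertheless remains as hard as the worst case of the local search class PLS. The result applies to every algorithm. It holds for coercive functions on $\mathbb R^n$, so that neither constraints nor a prescribed starting point contribute to the difficulty.

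Keywords: piecewise linear; abs-linear form; smoothed complexity; local search; linear independence kink qualification (LIKQ); active signature method

## 1 Introduction

The Active Signature Method of Griewank and Walther [11] and its constrained extension by Kreimeier, Walther and Griewank [14] compute local minimizers of piecewise linear problems by moving between adjacent polyhedra. Under the Linear Independence Kink Qualification (LIKQ), their optimality test has polynomial cost [10, 14], and LIKQ holds generically [2]. The number of iterations is a different matter. For the Rosenbrock-Nesterov example, it roughly doubles with each additional variable [14, Table 2].

For the simplex method, Spielman and Teng [22] showed that a small Gaussian perturbation of all data leads to a polynomial expected number of steps. Under scaling assumptions and with tolerances, it even suffices to perturb the bounds and right-hand sides [1]. Polynomial smoothed bounds are also known for many combinatorial local search problems, see [8], and it has been suggested that they might hold for every natural one [20]. One may therefore hope that noise makes local minimizers of abs-linear functions easy to find, just as it makes them easy to verify.

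Known negative results do not decide this question. Klee-Minty cubes survive perturbations that preserve zeros [1], and 3-FLIP for Max-Cut has superpolynomial smoothed complexity [16], but these statements concern particular methods. The smoothed hardness of Nash equilibria [3] applies to all algorithms. It is derived from the hardness of approximations with inverse polynomial accuracy, whereas descent methods typically find approximate local optima of that accuracy quickly, cf. [17]. Worst-case reductions for continuous local search, such as [6], use exponentially small quantities, which the noise destroys.

In this paper, we give a negative answer for noise that preserves the sparsity of the form. Under the LWE assumption [19], exact local minimizers of perturbed unconstrained problems can be found in randomized polynomial time if and only if all problems in PLS [13] can be solved in randomized polynomial time. For the proof, we construct a function whose minimization forces some of the arguments to measure the noise and cancel it to exponential accuracy.

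We use the abs-linear form of [9, 14], with the absolute value expressed through $t^+=\max(t,0)=(t+|t|)/2$.

**Definition 1.1** (Abs-linear form, signature). A function $\varphi:\mathbb R^n\to\mathbb R$ is in *abs-linear form* if
$$\varphi(x)=a^\top x+b^\top z,\qquad z=c+Zx+Mz+Lz^+, \tag{1}$$
where $z\in\mathbb R^s$ and $M,L$ are strictly lower triangular. We set $N=n+s$. The *signature* of $x$ is $\sigma(x)=\operatorname{sgn}z(x)$.

We call the switching variables $z_i$ *gates*, the nonzero entries of $Z,M,L$ *weights*, and the quantities $x_i,z_i,z_i^+$ *signals*. Noise could be made irrelevant by scaling up the signals. The next definition excludes this.

**Definition 1.2** (Normalized form). A form (1) with rational data is *normalized* if all entries of $a,b,c$ lie in $[-1,1]$, all weights have modulus in $[1/2,2]$, and $\|z(x)\|_\infty\le1$ on $[-1,1]^n$.

**Definition 1.3** (Perturbation). An *$\eta$-perturbation* adds a number of modulus at most $\eta$ to every entry of $a,b,c$ and to every weight. A *Gaussian perturbation of size $\tau$* adds instead independent $\mathcal N(0,\tau^2)$ variables, rounded to $4N$ binary places.

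Thus, in the language of ReLU networks, all biases and all existing connections are perturbed, and every input and every gate receives a random cost.

The paper is organized as follows. Section 2 states the tools from complexity theory and fixes the treatment of errors. Section 3 encodes local search in a function that tolerates relative errors in its weights. The cancellation of the noise, which is the main construction, is developed in Section 4. The hardness theorem and its converse are proven in Section 5. Section 6 contains a summary and open questions.

## 2 Hardness assumptions and the treatment of errors

The following problem is PLS-complete, see [6, 13].

**Definition 2.1** (LocalOpt). An instance consists of Boolean circuits $S:\{0,1\}^\nu\to\{0,1\}^\nu$ and $V:\{0,1\}^\nu\to\{0,1\}^\ell$. The output of $V$ is read as a binary number with leading bit $V_1$. A *solution* is a vector $y$ with $V(S(y))\le V(y)$.

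Throughout, $\lambda$ denotes the size of the instance, which may be assumed large. Polynomial bounds refer to $\lambda$. A function is *negligible* if it decays faster than every inverse polynomial.

By the LWE assumption we mean the hardness of Learning with Errors against circuits of polynomial size. It enters only through the following result of Peikert and Shiehian.

**Theorem 2.2** (Correlation intractable hashing [18]). *Assume LWE, and let $D,Q$ be polynomials. There are functions $H:\{0,1\}^{D(\lambda)}\to\{0,1\}^\lambda$, indexed by a random key, such that keys can be generated and $H$ can be evaluated in polynomial time, and the following holds. For every circuit family $\mathcal A$ of polynomial size and all functions $f$ computed by circuits of size at most $Q(\lambda)$ and fixed independently of the key, the probability that $d=\mathcal A(\mathrm{key})$ satisfies $H(d)=f(d)$ is negligible.*

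The output length $\lambda$ is obtained by rescaling the security parameter and appending zeros. Shorter arguments of $H$ will be padded with zeros.

It is convenient to carry out the construction with more general weights. A *network* is a form (1) of polynomial encoding length whose value is its last gate, whose data are polynomially bounded, and whose gates are polynomially bounded on $[-3,3]^n$. Its weights may be exponentially small. A *relative $\eta$-perturbation* multiplies each weight by a factor in $[1-\eta,1+\eta]$ and changes each constant by at most $\eta$. It also adds to $\varphi$ a linear combination of all signals with coefficients of modulus at most $\eta$, called the *cost error*.

**Lemma 2.3.** *Let $\varepsilon>0$ be fixed and let $\eta$ be inverse polynomial. From a network one can compute in polynomial time a normalized form with the following property. Up to a scaling of the argument by $3$, a positive factor and an additive constant, every $N^{-\varepsilon}$-perturbation of this form is a relative $\eta$-perturbation of the network. The signs of the original gates are preserved.*

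*Proof.* Substitute $x=3x'$ and $z=Rz'$ and divide $\varphi$ by $R$, where $R$ is a sufficiently large polynomial. Each weight is a product of polynomially many factors whose moduli either all lie in $[1/2,1]$ or all lie in $[1,2]$. Replace it by a chain of linear gates with these factors as weights. The resulting form is normalized.

After an $\eta'$-perturbation, each chain computes an affine function of its input signal. The relative error of its slope, its constant term and the cost that its gates induce on that signal are all bounded by $\eta'$ times a polynomial. Hence, a suitable inverse polynomial $\eta'$ yields a relative $\eta$-perturbation. Finally, append unused gates until $N^{-\varepsilon}\le\eta'$. □

From now on, all gates are evaluated in a relative $\eta$-perturbation. A quantity is *small* if its modulus is at most $\eta$ times a polynomial that does not depend on $\eta$. We write $t\approx t'$ if $t-t'$ is small. The network will not depend on $\eta$. Therefore, an inverse polynomial $\eta\ge2^{-\lambda}$ can be chosen at the end such that all small quantities lie below the inverse polynomial margins used in the proofs.

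We use the building blocks
$$|t|=2t^+-t,\qquad \operatorname{cl}(t)=(1-(1-t)^+)^+,\qquad \operatorname{cap}(t)=4\operatorname{cl}((t+2)/4)-2 .$$
The last two are the projections onto $[0,1]$ and $[-2,2]$. After perturbation, both are nondecreasing and have one piece of slope $\approx1$. On either side of this piece they are exactly constant, and we call them *saturated* there. The lower value of $\operatorname{cl}$ is exactly zero.

The minimum of gates $B_1,\dots,B_k$ is computed by $Y_1=B_1$ and $Y_i=B_i-(B_i-Y_{i-1})^+$. After perturbation, $Y_i$ is the minimum of two affine functions of $(B_i,Y_{i-1})$, in both of which $Y_{i-1}$ has a nonnegative coefficient. Induction gives
$$Y_k=\min_i\,(B_i+E_i), \tag{2}$$
where each $E_i$ is an affine function of $B_1,\dots,B_k$ with small coefficients.

## 3 A hard function that tolerates relative errors

In this section, we encode LocalOpt in a function $\psi$ on a box. As in classical PLS reductions [21], two registers take turns in holding the current vector. Since numerical values computed from the two registers would carry different errors, both registers act on one common vector $\zeta$ that represents the bits of $V$. The variables are
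$$p^1,p^2\in[-3,3]^\nu,\qquad \zeta\in[-2,3]^\ell,\qquad e\in[0,16],\qquad m\in[-16,16].$$

For $\mu\in\{1,2\}$, let $y^\mu_k=1$ if $p^\mu_k>0$ and $y^\mu_k=0$ otherwise. Starting from the signals $(p_k^\mu)^+$, we use NOR gates $(1-2t-2t')^+$ to compute the bits $S_k^\mu$ of $S(y^\mu)$, the bits $V_i^\mu$ of $V(y^\mu)$, their negations $\bar S_k^\mu,\bar V_i^\mu$, and the truth value $\chi$ of $V(y^2)>V(y^1)$. Register $\mu$ is *valid* if $|p_k^\mu|\ge0.9$ for all $k$. A NOR gate that depends only on valid registers is exactly $0$ if false and $\approx1$ if true.

With
$$m_1=(m-1)^+,\qquad m_2=(-m-1)^+,\qquad \Delta_i^\mu=(2-\zeta_i-8\bar V_i^\mu)^+,$$
the *conditions of register $\mu$* are, for all $i$ and $k$,
$$1-|p_k^\mu|-m_\mu\le0, \tag{3a}$$
$$\zeta_i+1-5V_i^\mu-4\sum\nolimits_{j<i}\Delta_j^\mu-m_\mu\le0, \tag{3b}$$
$$\Delta_i^\mu-e-m_\mu\le0, \tag{3c}$$
$$8-p_k^{3-\mu}-16\bar S_k^\mu-8\sum\nolimits_j\Delta_j^\mu-e-m_\mu\le0, \tag{3d}$$
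$$8+p_k^{3-\mu}-16S_k^\mu-8\sum\nolimits_j\Delta_j^\mu-e-m_\mu\le0. \tag{3e}$$
Let $P$ be the sum of the positive parts of all these left-hand sides. We define
$$\psi=1+P-\sum_{i=1}^\ell\theta^i\zeta_i^++\theta^{\ell+1}e-\theta^{\ell+2}\,|m+40\chi-20| . \tag{4}$$

Shift the variables so that the box becomes $\prod_k[0,\alpha_{k0}]$, and denote them by $w_1,\dots,w_{n_0}$. Since $\psi>0$, its evaluation has the form
$$w_j=\Big(\alpha_{j0}+\sum\nolimits_{1\le l<j}\alpha_{jl}w_l\Big)^+,\quad n_0<j\le J,\qquad \psi=w_J . \tag{5}$$
We take $\theta=2^{-C_0J}$ with a sufficiently large absolute constant $C_0$.

**Lemma 3.1.** *Let the weights in Eq. (5) have small relative errors, and let all $\alpha_{j0}$ have small absolute errors. Consider a point of the box at which no valid register holds a solution. Then there is a direction of maximum norm at most one that is feasible for the box and along which $\psi$ has derivative at most $-\theta^{\ell+3}$.*

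*Proof.* In this proof, $O(\cdot)$ hides factors of size $2^{O(J)}$ that do not depend on $\theta$. All gates have Lipschitz constants $O(1)$. It suffices to find a direction with rates $O(1)$ and $\psi'\le-\theta^{\ell+2}/2$. A condition is *tight* if its perturbed left-hand side vanishes.

*Step 1: Some condition is violated.* Consider all conditions that are violated or tight. For those of type (3a), move $p_k^\mu$ at unit rate away from the kink of $|p_k^\mu|$. For those of type (3b), decrease $\zeta_i$ at a common rate $O(1)$ that dominates the resulting changes of the circuit signals. A decrease of $\zeta$ cannot decrease any $\Delta_j^\mu$. If one of type (3c)–(3e) occurs, increase $e$ at a still larger rate $O(1)$.

The variables that are moved satisfy $|p_k^\mu|\le1.1$, $\zeta_i\ge-1.1$ and $e\le11.1$, so the direction is feasible. All left-hand sides under consideration decrease at a rate of at least $1/2$. Thus $\psi'\le-1/3+O(\theta)$.

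From now on, all conditions hold, and our directions will preserve them.

*Step 2: The arguments of $m_1$ and $m_2$ are both negative.* Then a change of $m$ affects only the last term of Eq. (4). In one of the two directions, this term decreases at a rate of at least $0.9\,\theta^{\ell+2}$.

By symmetry, we may now assume that the argument of $m_2$ is nonnegative. Then $m_1$ vanishes locally, and register 1 is valid by (3a). Let $\mathcal I=\{i: V_i(y^1)=1\}$. For $i\in\mathcal I$, condition (3b) of register 1 is not tight. For $i\notin\mathcal I$, the signal $\Delta_i^1$ vanishes locally.

In Steps 3 and 4, the conditions of register 2 can be ignored. Indeed, if one of them is tight, then $m_2\le11.1$. We can then preserve all of them by decreasing $m$ at a rate $O(1)$. The last term of Eq. (4) contributes only $O(\theta^{\ell+2})$ to $\psi'$.

*Step 3: There is an index $j\in\mathcal I$ with $\zeta_j<2.5$.* Take the smallest one. If $\zeta_j\ge1/2$, increase $\zeta_j$ at unit rate. Decrease at rate $5$ every $\zeta_i$ with $i>j$ for which (3b) is tight. Increase $e$ at rate $10$ if one of (3d), (3e) is tight. This direction is feasible, preserves the conditions and gives $\psi'\le-0.9\,\theta^j+O(\theta^{j+1})$.

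If $\zeta_j<1/2$, then $\Delta_j^1\ge1.4$ and $e\ge1.3$. Hence, (3d), (3e) and the conditions (3b) with $i>j$ are not tight. Increase at unit rate all $\zeta_i$ with $i\in\mathcal I$ and $\zeta_i<1$, and decrease $e$ at rate $1/2$. The conditions (3b) with $i<j$ are unaffected. The conditions (3c) are preserved for the indices that are moved and are not tight for the others. Thus $\psi'\le-0.4\,\theta^{\ell+1}+O(\theta^{\ell+2})$.

In the remaining cases, all $\Delta_i^1$ vanish, and (3b) yields $\zeta_i\le-0.9$ for $i\notin\mathcal I$. Let $\omega_k=2S_k(y^1)-1$. Up to small errors, (3d) and (3e) reduce to $e\ge8-\omega_kp_k^2$ for all $k$. In particular, $e\ge4.9$.

*Step 4: One has $e>5.5$.* Decrease $e$ at unit rate, and increase $\omega_kp_k^2$ at rate $2$ whenever it is below $2.8$. Then $\psi'\le-0.9\,\theta^{\ell+1}+O(\theta^{\ell+2})$.

*Step 5: One has $e\le5.5$.* Then $\omega_kp_k^2\ge2.4$ for all $k$, so register 2 is valid and $y^2=S(y^1)$. Since $y^1$ is not a solution, $V(y^2)>V(y^1)$ and $\chi\approx1$.

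Let $j$ be the first position in which the two values differ. Then $j\notin\mathcal I$ and $\Delta_j^2\ge2.8$. Moreover, $\Delta_i^2\le4.1<e$ for all $i$. Consequently, the only conditions of register 2 that can be tight are those of type (3b) with $i<j$ and $V_i(y^1)=V_i(y^2)=0$. For these, $-1.1\le\zeta_i\le-0.9$.

Decrease these $\zeta_i$ at rate $2$ and increase $m$ at unit rate. No $\zeta_i^+$ and no $\Delta_i^\mu$ changes, and all conditions are preserved. Thus $\psi'\le-0.9\,\theta^{\ell+2}$. □

## 4 Cancelling the noise in the switching system

The slopes in Lemma 3.1 are exponentially small, so the cost error would destroy them. We therefore evaluate $\psi$ on an exponentially small scale and amplify its value. This requires the noise in the constants of Eq. (5) to be cancelled to exponential accuracy.

For this purpose, each gate receives a correction whose digits are arguments of $\varphi$, together with an amplifier that measures the remaining error. The amplifier has its own noise. It is adjusted first, while the gate is switched off and its positive part is exactly zero. As in analog-to-digital conversion [5], we use a redundant expansion with base $\beta=3/2$.

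The digits can no longer be checked once the gates are used to evaluate $\psi$. Hence, we take many copies and let a hash value of the digits decide which copies remain under observation. This combines the cut-and-choose technique, see, e.g., [15], with the idea of Fiat and Shamir [7]. Since there are no constraints, every failed check must leave a descent direction. We achieve this with two rounds, in each of which all copies pass their check before any of them is released from it.

### 4.1 The blocks

Let $Y\ge2$ be a polynomial upper bound for the perturbed function $\psi$ on its box. Set $\alpha_{jl}=0$ for $1\le l<j\le n_0$, and let $A\ge2+\max_j\sum_{l\ge0}|\alpha_{jl}|$ be a polynomially bounded integer. Define
$$\delta=\frac{\theta^{\ell+3}}{1000\,n_0Y},\qquad \delta_j=\frac{\delta}{(100A)^j}.$$
Let $K$ be the least integer with $\beta^{-K}\le2^{-\lambda}\delta_J$, and put $K'=K+10$.

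**Controls.** Some of the arguments of $\varphi$ are called *controls*. A control $x$ has the *ramp* $\operatorname{cl}(x+1/2)$ and the *defect* $3K'(1-|x|)^+$. It is *settled* if $|x|\ge1.4$, and its *bit* is then $1$ for $x>0$ and $0$ for $x<0$. Near a settled value, the defect vanishes and the ramp is a constant that depends only on the bit. If the ramp is not locally constant, then $|x|\le0.6$ and the defect exceeds $K'+1$.

There are $\lambda$ *groups*, each consisting of $\lambda$ *blocks*. Every group has a *release control* with ramp $g$, and every block has a release control with ramp $o$. A block has further arguments $\xi_1,\dots,\xi_{n_0}$, which are not controls, and it has $J$ *channels*. Each channel has $K'$ controls called *offset digits*, with ramps $\hat d_i$, and $K$ controls called *bias digits*, with ramps $d_i$.

**The scaled copy of $\psi$.** Put $u_k=(\operatorname{cap}(\xi_k)-3+3o)^+$ for $k\le n_0$ and $u_k=0$ otherwise. Channel $j$ contains the gate
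$$v_j=\Big[\alpha_{j0}\delta_j\,o+\sum_{1\le l<j}\alpha_{jl}\frac{\delta_j}{\delta_l}v_l^+-\frac{\delta_j}{\delta}u_j\Big]+2g-1-\sum_{i=1}^K\beta^{-i}d_i . \tag{6}$$
The moduli of the weights in the bracket sum to at most $1/100$. By induction, $v_j\le1.1$, the bracket has modulus at most $0.03$, and $v_j$ has a bounded slope with respect to each argument. If $g=0$, then $v_j^+=0$. If $o=0$, then all $u_k$ vanish.

**The amplifiers.** Channel $j$ also contains the *readings*
$$r_0=v_j^++1-\sum_{i=1}^{K'}\beta^{-i}\hat d_i,\qquad r_i=\operatorname{cap}(\beta r_{i-1}-8q_i),\quad 1\le i\le K', \tag{7}$$
where $q_i=(\Theta_i+i-K'-1)^+$. Here $\Theta_i$ is the sum of the defects of the following controls:

- the release controls of the block and its group;
- all bias digits of the earlier channels of the block;
- the offset and bias digits of channel $j$ with index at most $i$.

For $j<J$, we add $2K'o$ to $\Theta_i$. Thus, when a block is released, all its amplifiers except the last one are saturated from their first stage on.

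If $q_1,\dots,q_i$ vanish, a saturated stage forces the following stages up to $i$ to be saturated. Hence,
$$q_1=\dots=q_i=0,\ \ |r_i|<1.9\quad\Longrightarrow\quad\text{stages }1,\dots,i\text{ are unsaturated}. \tag{8}$$

**Lemma 4.1.** *All gates of a block have polynomially bounded slopes with respect to each control, at every point of $\mathbb R^n$.*

*Proof.* Only the readings require an argument. Let $i_0$ be the first index for which the argument of $q_i$ is nonnegative, with $i_0=\infty$ if there is none. For $i<i_0$, the signal $q_i$ vanishes locally. For $i>i_0$, one has $q_i\ge0.9$, so stage $i$ is saturated. Therefore, the slope of $r_i$ is at most $2\beta^{\min(i,i_0)}|r_0'|$ plus a polynomial.

If $r_0'\ne0$, the defect of the control exceeds $K'+1$. For a digit of the same channel with index $l$, this gives $i_0\le l$, while $|r_0'|\le2\beta^{-l}$. For any other control that influences $r_0$, it gives $i_0=1$, while $r_0'$ is bounded. □

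The following values describe the quality of settled digits.

**Definition 4.2** (Test values). For given bits of the offset digits of a channel, $r_i^*$ is the value of $r_i$ when $v_j^+$ and all $q_l$ vanish. For given bits of the bias digits of a block, $v_j^*$ is the value of $v_j$ when $g$ has its upper saturated value and $o=0$.

If $|r_{K'}^*-1|\le0.71$, then Eq. (8) and $\beta^{10}>57$ imply
$$|r_i^*|\le0.04\qquad\text{for }0\le i\le K. \tag{9}$$

### 4.2 The objective function

There is one *first round*, and one *second round* for each group $G$. They differ only in the following data.

| | First round | Second round of $G$ |
|---|---|---|
| units | all groups | the blocks of $G$ |
| digits | offset digits | bias digits |
| last index $\bar K$ | $K'$ | $K$ |
| idle controls of a unit | its bias digits and the release controls of its blocks | none |

The digits of a round are numbered $1,\dots,T$, block by block, channel by channel, and by increasing index within a channel.

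Each round contains a circuit that applies $H$ to the ramps of its digits. It is built from the operations $\min(t,t')$ and $1-t$, and the bits of the key are constants. Each perturbed operation increases slopes by a factor of at most $1+O(\eta)$, so the circuit has bounded slopes and small errors. Taking positive parts of the outputs, we obtain one signal $h_U\ge0$ for every unit $U$. If the digits are settled, $h_U$ equals the corresponding bit of the hash value up to a small error.

A *branch* consists of a level $k$, a linear *guide* and a list of *tests* $\Gamma\le0$, where each $\Gamma$ is affine in the signals. With $\varrho=1/(100n)$, its value is
$$B=-10nk+10^4n^3\sum\nolimits_\Gamma(\Gamma-k\varrho)^++\text{guide}. \tag{10}$$
An upper bound on a modulus stands for two tests. A round has the following branches.

**The initial branch** has level $0$ and no tests. Its guide is the sum of all digits, release controls and idle controls of the round.

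**The branches $(t,0)$ and $(t,1)$**, for $1\le t\le T$, have level $t$. Let digit $t$ be the control $x_t$, with index $i$ in its channel and ramp $d$. The tests of branch $(t,\omega)$ are

- (T1) $|x|\ge3/2$ for the earlier digits, and $x\le-3/2$ for the later digits, the release controls and the idle controls;
- (T2) $|r_{\bar K}-1|\le0.6$ for the earlier channels;
- (T3) $|\beta r_{i-1}+d-\omega-1|\le0.6$ for the channel of $x_t$.

Branch $(t,1)$ has the guide $-x_t$. Branch $(t,0)$ has the guide $0$ and the additional test $x_t\le-3/2$.

**The final branch** has level $T+1$. Its guide is the negative sum of the release controls of the units. It tests $|x|\ge3/2$ for all digits. For each unit $U$, it also tests $x\le-3/2$ for the release control and the idle controls of $U$, and $|r_{\bar K}-1|\le0.6$ for the channels of $U$. In these tests of $U$, the function $\Gamma$ is replaced by $\Gamma-10h_U$.

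Let $F$ be the minimum of the branches of the first round, and $F_G$ the minimum of the branches of the second round of $G$. With the readings of its last channel $J$, a block has the cost
$$\Psi=\sum_{i=1}^{K'}r_i+\sum_{k=1}^{n_0}\big(-\xi_k+2u_k+2(\xi_k-1)^+\big). \tag{11}$$
By Lemma 4.1 and Eq. (2), there is a polynomial $\Lambda\ge1$ that bounds the sum of the moduli of the slopes of $F$, all $F_G$ and all $\Psi$ with respect to any one control. With $\kappa=1/(10\Lambda)$, we set
$$\varphi=10\Lambda\sum_{\text{controls }x}\big((x-2)^++(-x-2)^+\big)+F+\kappa\sum_GF_G+\kappa^2\sum_{\text{blocks}}\Psi . \tag{12}$$
This is a network in the sense of Section 2, and only its constants depend on the key.

### 4.3 Analysis of the local minimizers

**Lemma 4.3.** *The perturbed function $\varphi$ is coercive, and its local minimizers lie in $[-2.1,2.1]^n$.*

*Proof.* If a control has modulus greater than $2.1$, the first sum in Eq. (12) dominates all other slopes with respect to it. If $|\xi_k|>2.1$, then $\operatorname{cap}(\xi_k)$ is saturated, and only the explicit terms in Eq. (11) and the cost error vary with $\xi_k$. In both cases, moving the argument towards zero decreases $\varphi$ at a rate of at least $\kappa^2/2$. □

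A branch is *active* if it attains the minimum in Eq. (2). A unit is *released* if its release control is at least $1.9$.

**Lemma 4.4.** *Let $x$ be a local minimizer of the perturbed function $\varphi$.*

*(i) In the first round, only the final branch is active, and all offset digits are settled. Let $\hat{\mathbf d}$ be their bit string. A group $G$ with $H(\hat{\mathbf d})_G=1$ is released. In every other group, all channels satisfy $|r_{K'}^*-1|\le0.62$.*

*(ii) Let $G$ be a released group in which all channels satisfy $|r_{K'}^*-1|\le0.71$. In its second round, only the final branch is active, and all bias digits are settled. Let $\mathbf d$ be their bit string. A block $U$ with $H(\mathbf d)_U=1$ is released. In every other block of $G$, one has $0<v_j^*\le2\beta^{-K}$ for all $j$.*

*Proof.* We treat both rounds together, using (i) in the proof of (ii).

*The readings.* Consider a channel of a unit whose release control and idle controls are at most $-1.4$, and suppose that the digits of the earlier channels are settled. We claim:

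- (a) If all digits of the channel in this round are at most $-1.4$, then $0.9\le r_0\le1.1$.
- (b) If its first $i$ digits are settled, then $q_1,\dots,q_i$ vanish locally. If, in addition, $i<\bar K$ and $0.2\le r_i<1.9$, then $r_i$ is locally affine in the ramp of digit $i+1$, with slope $\approx-1/\beta$.

In the first round, $v_j^+$ vanishes, and both claims follow from Eqs. (7) and (8). In the second round, the offset digits are settled by (i). Claim (a) follows from Eqs. (6) and (9). For (b), Eq. (9) shows that $r_i\ge0.2$ forces $v_j>0$, so that the ramp acts linearly on $r_0$.

*The active branch.* Take an active branch $B$ of level $k$. Its value exceeds that of any other branch by at most a small amount. All guides have modulus at most $3n$, and $k<n$. Comparison with the initial branch in Eq. (10) therefore gives
$$\Gamma\le(k+\tfrac12)\varrho\le0.01\qquad\text{for every test of }B. \tag{13}$$

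Replacing the minimum by the active term $B+E$ of Eq. (2) yields an upper bound for $\varphi$ that is exact at $x$. Hence, $x$ is also a local minimizer of this bound. In the second round, we replace $F$ by its final term as well. By (i), the released group has $h_G\approx1$, because otherwise Eq. (13) would force its release control to be negative. Its tests are thus strictly inactive, and the final branch of $F$ is locally independent of the controls of the second round.

Suppose that a control occurs in the guide of $B$ and that the penalty terms of $B$ have small slopes with respect to it. Relative to the weight $1$ or $\kappa$ of the round, the guide has slope $\approx\pm1$. The terms of lower weight contribute at most $0.11$, and $E$ and the cost error contribute small amounts. The first sum in Eq. (12) does not oppose the guide before the control has passed $\pm1.9$. Consequently,
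$$\text{the control is }\ge1.9\text{ if its coefficient in the guide is }-1,\text{ and }\le-1.9\text{ if it is }+1. \tag{14}$$

*The branch $B$ is final.* Otherwise, we exhibit a branch of level $k+1$ whose penalty terms all vanish. Its value is at most $-10n(k+1)+3n$, whereas $B\ge-10nk-3n$, both up to small errors. This contradicts the activity of $B$.

If $B$ is the initial branch, Eq. (14) shows that all controls of the round are at most $-1.9$. By (a), there is an $\omega\in\{0,1\}$ with $|\beta r_0-\omega-1|\le1/2$ in the first channel. Branch $(1,\omega)$ has the required property.

Now let $B$ be branch $(t,\omega)$, where $x_t$ has index $i$. If $\omega=1$, then (T3) and Eq. (13) give $0.2\le r_{i-1}\le1.8$. By (b), the expression $\beta r_{i-1}+d$ has a small slope with respect to $x_t$. The other tests do not depend on $x_t$, so Eq. (14) yields $x_t\ge1.9$. If $\omega=0$, then $x_t$ is settled by its own test. In both cases, $d\approx\omega$ and $r_i\approx\beta r_{i-1}$. Thus
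$$|r_i-1|\le0.6+(t+\tfrac34)\varrho .$$

If $i<\bar K$, this implies $\beta r_i\in[0.5,2.5]$. Hence, $|\beta r_i-\omega'-1|\le1/2$ for some $\omega'\in\{0,1\}$, which is (T3) for branch $(t+1,\omega')$. If $i=\bar K$, the displayed bound supplies the new test on $r_{\bar K}$. We then choose $\omega'$ for the next channel by (a), or take the final branch if $t=T$.

All remaining tests of the new branch follow from Eq. (13), the bound on $x_t$ and $h_U\ge0$. Since the tolerance has grown to $(t+1)\varrho$, its penalty terms vanish.

*Conclusion.* For the final branch, Eq. (13) shows that all digits are settled. If the hash bit of $U$ is $1$, the tests of $U$ are strictly inactive. The other tests do not depend on its release control, so $U$ is released by Eq. (14).

If the hash bit is $0$, the release control and the idle controls of $U$ are at most $-1.4$, and $|r_{\bar K}-1|\le0.62$ in all its channels. In the first round, $r_{K'}=r_{K'}^*$, which proves (i). In the second round, $v_j=v_j^*$, and Eq. (9) gives $0.34\le r_K-r_K^*\le1.66$. By Eq. (8), the first $K$ stages are unsaturated for both values. Therefore, $r_K-r_K^*$ equals $\beta^K(v_j^*)^+$ up to a small relative error, which proves (ii). □

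**Lemma 4.5.** *Let $x$ and $G$ be as in Lemma 4.4 (ii). Suppose that a released block of $G$ satisfies $|v_j^*|\le4\beta^{-K}$ for all $j$. Then the signs of the gates $v_j$ that represent $(p_k^\mu)^+$, $1\le k\le\nu$, form a solution of LocalOpt for $\mu=1$ or for $\mu=2$.*

*Proof.* We vary only the arguments $\xi$ of this block. Put $w_j=v_j^+/\delta_j$. Subtract from Eq. (6) the same equation for the test values and divide by $\delta_j$. The perturbed constant, the term in $g$ and all digit terms cancel exactly. The test values contribute $O(\beta^{-K}/\delta_j)=O(2^{-\lambda})$, which is small, and $o\approx1$ is constant.

Hence, for $j>n_0$, the values $w_j$ satisfy Eq. (5) with the errors allowed in Lemma 3.1. For $k\le n_0$, we obtain
$$w_k=(\tilde\alpha_{k0}-\gamma_ku_k/\delta)^+,\qquad \tilde\alpha_{k0}\approx\alpha_{k0},\quad\gamma_k\approx1 . \tag{15}$$
In particular, $(w_1,\dots,w_{n_0})$ lies in the perturbed box.

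As before, replace $F$ and $F_G$ by their final terms. Both final branches are locally independent of $\xi$, because the tests of this group and this block are strictly inactive. The amplifiers of the channels $j<J$ are saturated. Along any direction $\xi'$, the derivative of the resulting upper bound for $\varphi$ therefore equals $\kappa^2\Psi'$ up to a small multiple of
$$\sum\nolimits_k|\xi_k'|+\sum\nolimits_i|r_i'|, \tag{16}$$
where $r_i$ are the readings of channel $J$.

If the argument of the positive part in $u_k$ were negative, increasing $\xi_k$ would decrease $\Psi$ at a rate of at least $1/2$ without changing these readings. If the argument in Eq. (15) were negative, decreasing $\xi_k$ would do the same. Thus both arguments are nonnegative. In particular, $u_k=O(\delta)$, and $\operatorname{cap}(\xi_k)$ is unsaturated. Every direction of maximum norm at most one that is feasible for the box is therefore induced by some $\xi'$ with $\|\xi'\|_\infty\le2\delta$.

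Suppose that no valid register holds a solution, and take the direction from Lemma 3.1. In channel $J$, all $q_i$ vanish, and the readings are nondecreasing functions of $v_J^+=\delta_J\psi$. Hence, $r_i'\le0$ for all $i$.

Let $I$ be the largest integer with $\beta^I\delta_JY\le1$, so that $1\le I\le K$. By Eq. (9) and $\psi\le Y$, the first $I$ stages are unsaturated. Since $\beta^I\delta_J\ge2/(3Y)$, we get
$$r_I'\le-\frac{\theta^{\ell+3}}{2Y}=-500\,n_0\delta .$$
The second sum in Eq. (11) changes at a rate of at most $8n_0\delta$. Thus $-\Psi'$ is at least half of the expression (16), which is positive. This contradicts the local minimality of $x$. □

## 5 The smoothed complexity of abs-linear minimization

After these preparations, we can prove the main result. It does not depend on the distribution of the noise.

**Theorem 5.1** (Hardness under perturbation). *Assume LWE and let $\varepsilon>0$. There is a randomized polynomial time algorithm that maps an instance of LocalOpt to a normalized abs-linear form, in which only $c$ depends on the random bits, and there is a polynomial time decoder, such that the following holds.*

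*(i) Every $N^{-\varepsilon}$-perturbation of the form is coercive and has all its local minimizers in $[-1,1]^n$.*

*(ii) Let an $N^{-\varepsilon}$-perturbation of polynomial encoding length be chosen independently of the random bits, and let any randomized polynomial time algorithm receive the perturbed form. Then the probability that it returns the signature of a local minimizer from which the decoder does not obtain a solution of the instance is negligible.*

*Proof.* Draw a key, construct the network (12) and apply Lemma 2.3. Assertion (i) follows from Lemma 4.3. The decoder reads the two registers of each of the $\lambda^2$ blocks from the signature and tests whether one of them is a solution.

For (ii), fix the instance and the perturbation. The test values are computed by polynomially many gates with polynomially bounded weights, and these gates do not involve the hash function. Truncate their perturbed data to polynomially many binary places, so that every $r_{K'}^*$ is obtained with an error of at most $0.01$ and every $v_j^*$ with an error of at most $\beta^{-K}$.

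For given digits, call a group *trusted* if these approximations satisfy $|r_{K'}^*-1|\le0.7$ in all its channels. Call a block *trusted* if they satisfy $|v_j^*|\le3\beta^{-K}$ for all $j$. Let $f(\hat{\mathbf d})\in\{0,1\}^\lambda$ be the indicator vector of the groups that are not trusted. Let $f_G(\mathbf d)\in\{0,1\}^\lambda$ be the indicator vector of the blocks of $G$ that are not trusted.

These $\lambda+1$ functions are independent of the key. Their input lengths and circuit sizes are bounded by polynomials $D$ and $Q$ that are determined by Section 4.1 alone. We use the hash family of Theorem 2.2 for these polynomials.

Consider a local minimizer with $H(\hat{\mathbf d})\ne f(\hat{\mathbf d})$. By Lemma 4.4 (i), every group with hash bit $0$ is trusted. Hence, the two vectors can differ only at a group $G$ that has hash bit $1$ and is trusted. This group satisfies the hypothesis of Lemma 4.4 (ii).

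If its bias digits satisfy $H(\mathbf d)\ne f_G(\mathbf d)$, the same reasoning yields a block of $G$ that is released and trusted. By Lemma 4.5, the decoder then succeeds.

Consequently, the decoder can fail only if $H(\hat{\mathbf d})=f(\hat{\mathbf d})$, or if $H(\mathbf d)=f_G(\mathbf d)$ for the settled bias digits of some group $G$. The bits of settled digits can be read from the signature. A circuit of polynomial size that contains the instance and the perturbation can build the perturbed form from the key, run the algorithm and output the digits in question. By Theorem 2.2, each of the $\lambda+1$ events has negligible probability. The bound is uniform, since the worst instance and perturbation can be chosen for each $\lambda$. □

For the converse, we use that noise enforces LIKQ. The second part of the next lemma is a version of the optimality test in [10, 14].

**Lemma 5.2.** *After a Gaussian perturbation of size $\tau$, LIKQ holds at every point with probability at least $1-3^s2^{-4N}/\tau$. For forms that satisfy LIKQ everywhere, computing a local minimizer or detecting that $\varphi$ is unbounded below reduces in polynomial time to LocalOpt.*

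*Proof.* With $z=z^+-z^-$, the switching system consists of $s$ linear equations in $(x,z^+,z^-)$ with right-hand side $c$. By elimination of $z$, LIKQ at $x$ is equivalent to the following condition: the columns belonging to $x$ and to the positive components of $z^\pm$ have rank $s$.

If this fails, $c$ lies in a proper subspace determined by the matrices and $\sigma(x)$. There are $3^s$ signatures, and each entry of $c$ takes any given value with probability at most $2^{-4N}/\tau$. This proves the first assertion.

Assign to $\sigma\in\{-1,1\}^s$ the optimal value of the linear program that minimizes $\varphi$ subject to $\sigma_iz_i\ge0$ for all $i$. Let the neighbors of $\sigma$ arise by changing one sign. This defines a PLS problem, with a feasible initial signature obtained from $x=0$. Let $\sigma$ be locally optimal. If its value is $-\infty$, then $\varphi$ is unbounded below.

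Otherwise, let $x$ solve its linear program. For each $i$ with $z_i(x)=0$, the point $x$ also solves the program with $\sigma_i$ changed. By the rank condition, all these programs have the same multipliers for the switching system. Hence, the reduced costs of both $z_i^+$ and $z_i^-$ are nonnegative whenever $z_i(x)=0$. Thus $x$ is optimal on every closed signature domain that contains it, and so it is a local minimizer. □

**Theorem 5.3** (Smoothed complexity). *Assume LWE and let $\varepsilon>0$. The following statements are equivalent.*

*(a) There is a randomized polynomial time algorithm with the following property. For every normalized abs-linear form, given a Gaussian perturbation of size $N^{-\varepsilon}$, it returns with probability at least $1/2$ a local minimizer of the perturbed function or reports correctly that this function is unbounded below.*

*(b) Every problem in PLS can be solved in randomized polynomial time in the worst case.*

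*Proof.* By Lemma 5.2, (b) implies (a). The finitely many values of $N$ for which its probability bound is too weak are handled by enumerating the signatures.

Assume (a), and apply Theorem 5.1 with $\varepsilon/2$. A Gaussian perturbation of size $N^{-\varepsilon}$ is an $N^{-\varepsilon/2}$-perturbation except with negligible probability, and it can be sampled in polynomial time up to a statistical error of $0.01$. The perturbed function is then coercive. For large $\lambda$, the algorithm and the decoder therefore solve the given instance of LocalOpt with probability at least $0.4$. Solutions can be verified, so repetition yields (b). □

Both theorems remain true if only $a,b,c$ are perturbed, since Theorem 5.1 admits arbitrary perturbations and Lemma 5.2 uses only the noise in $c$. In that case, the noise has the same effect whether the form is written with $z^+$ or with $|z|$.

If LWE is subexponentially hard, then the class CLS, which is contained in PLS, has problems without randomized polynomial time algorithms [4, 12]. Under this single assumption, statement (a) is therefore false.

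## 6 Summary and outlook

In this paper, we determined the smoothed complexity of exact local minimization in abs-linear form, under the LWE assumption and for noise that preserves the zeros of $Z$, $M$ and $L$ in Eq. (1). Such noise makes the optimality test polynomial, but the search remains as hard as the worst case of PLS. In particular, unless PLS is easy, no rule for releasing kinks, no regularization and no choice of starting points gives an active signature method polynomial smoothed running time in this model. The constrained problems of [14] inherit this lower bound as they contain the unconstrained ones.

Several questions remain open. Our construction needs signals that are exactly constant on a half-line. It therefore covers neither dense noise in the matrices nor independent noise in the coefficients of $z$ and $|z|$. Its amplifiers have polynomial depth, so it gives no lower bound for forms in which the absolute values are nested only to bounded depth. Finally, the function (12) may have local minimizers with wrong digits, and the hash function only makes them hard to find. It would be interesting to know whether a cryptographic assumption is necessary for Theorem 5.3.

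## References

[1] E. Bach, A. E. Black, S. Huiberts, and S. Kafer. *Beyond smoothed analysis: Analyzing the simplex method by-the-book*. arXiv:2510.21613. 2025.

[2] L. Baumgärtner, F. Bethke, G. Shyshkanova, and A. Walther. *How stringent is the linear independence kink qualification in abs-smooth optimization?* arXiv:2412.09175. 2024.

[3] X. Chen, X. Deng, and S.-H. Teng. "Settling the complexity of computing two-player Nash equilibria". In: *J. ACM* 56.3 (2009).

[4] A. R. Choudhuri, P. Hubáček, C. Kamath, K. Pietrzak, A. Rosen, and G. N. Rothblum. "Finding a Nash equilibrium is no easier than breaking Fiat-Shamir". In: *STOC*. 2019.

[5] I. Daubechies, R. A. DeVore, C. S. Güntürk, and V. A. Vaishampayan. "A/D conversion with imperfect quantizers". In: *IEEE Trans. Inform. Theory* 52.3 (2006), pp. 874–885.

[6] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. "The complexity of gradient descent: CLS = PPAD ∩ PLS". In: *J. ACM* 70.1 (2023).

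[7] A. Fiat and A. Shamir. "How to prove yourself: Practical solutions to identification and signature problems". In: *CRYPTO*. 1986.

[8] Y. Giannakopoulos, A. Grosz, and T. Melissourgos. *On the smoothed complexity of combinatorial local search*. arXiv:2211.07547. 2022.

[9] A. Griewank. "On stable piecewise linearization and generalized algorithmic differentiation". In: *Optim. Methods Softw.* 28.6 (2013), pp. 1139–1178.

[10] A. Griewank and A. Walther. "First- and second-order optimality conditions for piecewise smooth objective functions". In: *Optim. Methods Softw.* 31.5 (2016), pp. 904–930.

[11] A. Griewank and A. Walther. "Finite convergence of an active signature method to local minima of piecewise linear functions". In: *Optim. Methods Softw.* 34.5 (2019), pp. 1035–1055.

[12] R. Jawale, Y. T. Kalai, D. Khurana, and R. Zhang. "SNARGs for bounded depth computations and PPAD hardness from sub-exponential LWE". In: *STOC*. 2021.

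[13] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. "How easy is local search?" In: *J. Comput. System Sci.* 37.1 (1988), pp. 79–100.

[14] T. Kreimeier, A. Walther, and A. Griewank. *An active signature method for constrained abs-linear minimization*. Preprint. 2023.

[15] Y. Lindell and B. Pinkas. "An efficient protocol for secure two-party computation in the presence of malicious adversaries". In: *EUROCRYPT*. 2007.

[16] L. Michel and A. Scott. *Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut*. arXiv:2310.19594. 2023.

[17] J. B. Orlin, A. P. Punnen, and A. S. Schulz. "Approximate local search in combinatorial optimization". In: *SIAM J. Comput.* 33.5 (2004), pp. 1201–1214.

[18] C. Peikert and S. Shiehian. "Noninteractive zero knowledge for NP from (plain) learning with errors". In: *CRYPTO*. 2019.

[19] O. Regev. "On lattices, learning with errors, random linear codes, and cryptography". In: *J. ACM* 56.6 (2009).

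[20] T. Roughgarden. *Beyond worst-case analysis*. arXiv:1806.09817. 2018.

[21] A. A. Schäffer and M. Yannakakis. "Simple local search problems that are hard to solve". In: *SIAM J. Comput.* 20.1 (1991), pp. 56–87.

[22] D. A. Spielman and S.-H. Teng. "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time". In: *J. ACM* 51.3 (2004), pp. 385–463.
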